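# Per-Visit Encoding Can Square the Number of Visits a Latent Class Mixed Model Variational Autoencoder Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent class mixed model variational autoencoder (LCMM-VAE) clusters subjects by maximising a variational bound whose encoder sees one visit at a time. We show that this bound can ignore classes that are identifiable and almost perfectly separable. We construct a well-specified two-class cohort with a weak per-visit signal $s$, on which order $s^{-2}$ visits suffice for classification. With known noise, a maximiser of the population bound needs order $s^{-4}$ visits before its subject-level latent variable carries the class. This holds over every family of decoders, priors and per-visit encoders that includes the linear ones. With learned per-marker noise and codes of at most $J$ nats for $K$ markers, $1\le J\le K$, the optimal order is $s^{-2}/(s^2+J/K)$. For mean-field fits with known noise or $J/K=o(s^2)$, we locate the transition exactly as $s\to0$: it is discontinuous and occurs at about $0.491\,s^{-4}$ visits.

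**Keywords:** variational autoencoders, latent class models, amortised inference, posterior collapse, lower bounds

**Data and Code Availability.** No data or code are used.

## 1. Introduction

Long follow-up is valuable because weak evidence accumulates. One wearable reading says little about a person's phenotype, but a few hundred can determine it. If two classes differ by order $s$ noise standard deviations at each visit, the likelihood of a latent class mixed model (Proust-Lima et al., 2017) separates them after order $s^{-2}$ visits.

Letzelter et al. (2026) scale this model to many markers by placing it in the latent space of a variational autoencoder. They prove that the classes of the resulting *LCMM-VAE* are identifiable with a fixed decoder, under conditions on the design and the parameters. They also compute in closed form the class responsibilities that maximise their bound. Identifiability, however, concerns the likelihood, whereas the responsibilities optimise a bound in which each visit is encoded before any evidence is pooled.

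We ask how far these guarantees can be strengthened towards recovery of the classes, and find a limit that larger networks and more subjects do not remove. An encoder that sees one noisy visit must shrink it heavily. The subject-level model then treats the shrunken code as data, and so discounts the same evidence twice. All our results concern the population bound, and the first three concern one explicit cohort. Our contributions are:

- **A lower bound for all architectures.** With known noise, order $s^{-4}$ visits are necessary for any fit whose bound matches the best linear one. We also find the optimal order for learned noise and codes of bounded capacity (Section 4.1).
- **A sharp threshold** for mean-field fits, when the noise is known or the capacity per marker is $o(s^2)$ (Section 4.2).
- **Exact collapse.** With the true decoder held fixed and no random effects, all fitted class curves coincide under an explicit finite condition (Section 4.3).
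- **A matching worst case.** For two balanced classes with conditionally i.i.d. visits and known noise, unrestricted priors and encoders never lose more than a square (Section 4.4).

## 2. Related Work

**Partial conditioning.** The closest work is that of Bayer et al. (2021). They identify the *conditioning gap* of an encoder that omits inputs on which the posterior depends. They show that capacity cannot close it and that it biases the learned model, and they solve a scalar Gaussian example. Margossian and Blei (2024) characterise the models in which per-observation amortisation loses nothing against factorised inference. A classical relative is the attenuation of regressions on factor scores (Skrondal and Laake, 2001). None of these results quantifies the repeated observations needed by a shared latent variable.

**Collapse.** Clusters merge at a critical temperature in deterministic annealing (Rose et al., 1990), and latent directions of a linear VAE collapse below the noise level (Lucas et al., 2019). Kalinin (2026) studies class-separation thresholds in a prototype model with Gaussian posteriors. Taccogna et al. (2026) relate the mean-field gap of mixture-prior VAEs to uninformative responsibilities. These works have one observation per unit.

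**Information-theoretic analyses.** Writing the bound in terms of mutual information goes back to Hoffman and Johnson (2016) and Alemi et al. (2018). Daunhawer et al. (2022) use this approach to prove a limitation of multimodal VAEs. Our Lemma 1 is in this tradition. Lemma 4 uses the Gaussian tilting identity behind Tweedie's formula (Efron, 2011), and the idea of controlling posterior means by a Hellinger distance (Jiang and Zhang, 2009).

**Relation to prior work.** The existence of a conditioning gap is known. To our knowledge, its cost in visits, a lower bound on that cost over all nonlinear decoders and priors, and the sharp threshold are new.

## 3. Setting

**Problem formulation.** All subjects have the same $n$ visit times and $K$ fully observed markers. We work with infinitely many subjects and drop the subject index. Throughout, $I$ is mutual information, $h$ is differential entropy, $\|\cdot\|$ is the $L^2$ norm of a random variable and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes absolute constants.

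### 3.1 Generative Model

Let $c$ be uniform on $\{-1,1\}$ and let $u=K^{-1/2}(1,\dots,1)^\top$. The visits $Y=(Y_1,\dots,Y_n)$ are

$$Y_j=s\,u\,(c+\varepsilon_j)+\eta_j,\qquad \varepsilon_j\sim\mathcal N(0,1),\quad \eta_j\sim\mathcal N(0,I_K),\tag{1}$$

with $c$ and all noise terms independent. This is an LCMM-VAE with two constant class curves, one latent dimension, no random effects and the injective decoder $z\mapsto suz$. As a two-component Gaussian mixture, it has identifiable classes.

Put $U_j=u^\top Y_j$. The Bayes classifier is the sign of $\sum_jU_j$. Its error is $\Phi(-s\sqrt{n/(1+s^2)})$, where $\Phi$ is the normal distribution function, and it vanishes as $ns^2\to\infty$.

### 3.2 Inference Model

A *fit* consists of a model and a variational law of the forms

$$p(w)\prod_{j=1}^n p_j(z_j\mid w)\,\mathcal N\big(y_j;f(z_j),\Psi\big),\qquad q(w\mid Y,Z)\prod_{j=1}^n q(z_j\mid Y_j),$$

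where $Z=(Z_1,\dots,Z_n)$ and $\Psi=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)\succ0$. The subject-level variable $W$ and the codes $Z_j$ take values in arbitrary standard Borel spaces. The decoder $f$ is any measurable map, and all kernels are arbitrary. The fit is *mean-field* if $q(w\mid Y,Z)=q(w\mid Y)$.

Every LCMM-VAE is a mean-field fit, with $W$ the pair of fitted class and random effects. So is the variant that Letzelter et al. leave to future work, in which these two are dependent under $q$. Bounds that integrate $W$ out exactly correspond to $q(w\mid Y,Z)=p(w\mid Z)$.

We consider two regimes, each with a parameter $\tau$.

- **Known noise.** Here $\Psi=I_K$, nothing else is restricted, and $\tau=0$.
- **Learned noise.** Here $\Psi$ is free, $I(Y_1;Z_1)\le J$ for a given $J\in[1,K]$, and $\tau=J/K$.

The capacity $J$ expresses dimension reduction. For example, a diagonal Gaussian encoder on $\mathbb R^L$ with means in $[-M,M]$ and standard deviations in $[1/M,M]$ has $I(Y_1;Z_1)\le L\log(2M^2)$, by the Gaussian entropy bound.

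### 3.3 Evidence Lower Bound

The population bound and the *gain* of a fit are

$$\mathcal L=\sum_j\mathbb E\log\mathcal N\big(Y_j;f(Z_j),\Psi\big)-\mathbb E\,\mathrm{KL}\big(q(Z,W\mid Y)\,\|\,p(Z,W)\big),\qquad \Gamma=\mathcal L+nh(Y_1).$$

We consider only fits with $\mathcal L>-\infty$.

Let $\mathcal L_{\rm lin}$ be the supremum of $\mathcal L$ over the *linear fits* allowed in the regime. These are the LCMM-VAEs with one latent dimension, two constant class curves, no random effects, $\Psi=I_K$, a linear decoder, and an encoder with linear mean and constant variance. A fit is **$\epsilon$-competitive** if $\mathcal L\ge\mathcal L_{\rm lin}-\epsilon$. Every $\epsilon$-maximiser over a family that contains the linear fits, or approximates their bounds, is $\epsilon$-competitive.

We measure what a fit has learned in two ways. Its **overlap** is

$$\omega=\mathbb E[m^2],\qquad m=\mathbb E[c\mid W],$$

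with $W$ drawn from the subject's variational law. The best guess of $c$ from $W$ has accuracy between $(1+\omega)/2$ and $(1+\sqrt\omega)/2$.

For the second measure, replicate visit $j$ by drawing a code from $p_j(\cdot\mid W)$ and decoding it with noise. The **fitted contrast** $\delta_j$ is the total variation distance between the laws of this replicate given $c=1$ and given $c=-1$. For a true visit, that distance is of order $s$.

## 4. Results

### 4.1 The Number of Visits

Define

$$n_*=\frac1{s^2(s^2+\tau)}.$$

**Theorem 1.** *There are absolute constants $s_0,C>0$ such that the following holds on cohort (1), in either regime, for all $s\le s_0$ and all $n$ and $K$.*

*(a) Every $\epsilon$-competitive fit satisfies*

$$\omega\le C\Big(\frac n{n_*}+\epsilon\Big),\qquad \frac1n\sum_j\delta_j^2\le C\Big(s^2(s^2+\tau)+\frac\epsilon n\Big).$$

*(b) There is a two-class LCMM-VAE in the regime, with linear encoder and decoder, that has the following property. If $n\ge Cn_*$, every fit whose bound is at least that of this LCMM-VAE minus $1$ has $\omega\ge1/C$.*

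With known noise and $s^{-2}\ll n\ll s^{-4}$, the Bayes error therefore tends to zero while the subject-level variable of every maximiser becomes independent of the class. With learned noise, the number of visits is inflated by a factor of order $\min(s^{-2},K/J)$.

The second inequality in (a) holds for every $n$. At $\epsilon=0$, the root-mean-square fitted contrast is at most a fraction $C\sqrt{s^2+\tau}$ of the true one, however long the follow-up.

### 4.2 The Sharp Threshold

Let

$$\mathcal I(x)=\sum_{k\ge1}\frac{x^k}{2k(2k-1)},\qquad 0\le x\le1,$$

be the divergence of a random sign with mean $\sqrt x$ from a uniform sign. It is convex and satisfies $x/2\le\mathcal I(x)\le x\log2$. Define

$$\mathcal E_\lambda(x)=\lambda\Big(x+\frac{x^2}4\Big)-\mathcal I(x),\qquad \lambda_*=\min_{0<x\le1}\frac{\mathcal I(x)}{x+x^2/4}.$$

The ratio equals $\frac12-\frac x{24}+O(x^2)$ near zero, so the minimum is attained. Let $\omega_*>0$ be the largest minimiser. Numerically, $\lambda_*\approx0.491$ and $\omega_*\approx0.40$.

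**Theorem 2.** *On cohort (1), let $s\to0$ with $ns^4\to\lambda\in(0,\infty)$ and $\tau=o(s^2)$. For every sequence of $o(1)$-competitive mean-field fits, $\Gamma\to\max_{[0,1]}\mathcal E_\lambda$, and every limit point of $\omega$ maximises $\mathcal E_\lambda$. In particular,*

$$\omega\to0\ \text{ if }\lambda<\lambda_*,\qquad \liminf\omega\ge\omega_*\ \text{ if }\lambda>\lambda_*.$$

Linear fits attain this limit. Nonlinear networks, extra latent dimensions, extra classes and random effects thus do not even change the constant. At the threshold, the Bayes error is already $\exp(-\Theta(s^{-2}))$.

### 4.3 Exact Collapse with a Fixed Decoder

Letzelter et al. prove identifiability with the decoder and the noise held fixed. In that setting the collapse is exact.

**Proposition 3.** *On cohort (1), fix $f(z)=suz$ and $\Psi=I_K$. Consider LCMM-VAEs with $G$ classes, no random effects, any fixed-effect design, and a Gaussian encoder with arbitrary mean and variance functions. If*

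$$ns^4+(G+2)s^2+G/n<1,$$

*then at every maximiser of $\mathcal L$ all latent class curves vanish at the visit times, and the responsibilities equal the prevalences almost surely.*

Take $s=0.2$, $n=400$ and $G\le6$. The Bayes error is below $10^{-4}$, yet the maximiser gives all subjects the same responsibilities.

### 4.4 Squaring Is the Worst Case

Now let $c$ be a uniform sign and $Y_j=X_j+\eta_j$. Here the $X_j$ are i.i.d. given $c$, with arbitrary square-integrable laws, and the $\eta_j$ are independent standard Gaussian noise. Put $\iota=\|\mathbb E[c\mid Y_1]\|^2$. Since $I(Y;c)\le n\iota$, any method needs order $1/\iota$ visits. On cohort (1), $\iota\sim s^2$.

**Proposition 4.** *On any such cohort, consider all mean-field fits with known noise, allowing arbitrary priors and encoders. If $n\iota^2\ge8$, every fit within $1$ of the supremum of $\mathcal L$ has $1-\omega\le6/\sqrt{n\iota^2}$.*

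No cohort of this kind therefore yields an architecture-free lower bound of larger order than $\iota^{-2}$.

## 5. Discussion

The obstruction lies in the inputs of the encoder. Letzelter et al. suggest coupling the class with the random effects under $q$, and adding a Gaussian-process prior. Theorem 1 covers both, as long as each visit is encoded alone.

Letting the encoder see the class does remove the obstruction on cohort (1). The posterior of the latent state given $(Y_j,c)$ is Gaussian, with mean $(c+sU_j)/(1+s^2)$ and variance $1/(1+s^2)$. With an encoder $q(z_j\mid Y_j,w)$, the true parameters and the Bayes responsibilities attain $-h(Y)$, the largest value any such bound can take.

**Limitations.** The results concern the population objective, not finite samples or training dynamics. The hard cohort has balanced classes and weak visits, and the loss disappears when the noise is learned and $J$ is comparable to $K$. Proposition 4 allows encoders and priors beyond those of the LCMM-VAE. Finally, a small overlap does not rule out recovery by post-processing, such as magnifying tiny differences between responsibilities or clustering rescaled encoder means. Proposition 3 excludes the former in its setting. The latter succeeds on cohort (1), because the means of the linear encoders in Lemma 3(i) are proportional to $U_j$.

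## 6. Conclusion

Identifiability of the LCMM-VAE does not imply that its bound uses the classes, even when they are almost perfectly separable. On an explicit cohort with known noise, per-visit encoding squares the number of visits required, whatever the networks and the prior. Under mean-field inference, the classes then appear abruptly, at a threshold that linear maps already attain.

## Appendix A. Notation

Expectations are under the joint law of the data and the variational draws. We write $U=U_1$ and $\xi=\xi_1$. Statements about cohort (1) in Appendices C to F assume $s\le s_0\le1/2$.

| Symbol | Meaning |
|---|---|
| $V$, $\beta$ | $V=\mathbb EU^2=1+2s^2$ and $\beta=s/(1+s^2)$, so that $\mathbb E[c\mid Y_1]=\tanh(\beta U)$ |
| $\xi_j$, $T$ | $\xi_j=\mathbb E[c\mid Z_j]$ and $T=\mathbb E\xi^2$ |
| $F$, $f_u$, $\sigma^2$ | $F=\mathbb E[U\mid Z_1]$, $f_u=u^\top f(Z_1)$ and $\sigma^2=u^\top\Psi u$ |
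| $\ell(x)$ | $(x-1-\log x)/2$ |

The decoder mismatch and the prior mismatches are

$$\mathcal K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_1\mid Z_1)\,\|\,\mathcal N(f(Z_1),\Psi)\big),\qquad \mathcal M_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_j\mid W,c)\,\|\,p_j(\cdot\mid W)\big).$$

We have $I(Z_1;c)=\mathbb E\,\mathcal I(\xi^2)\le T$. Since $\mathbb E\xi_j=0$ and $\mathbb E[c\xi_j]=T$, also $\mathbb E[\xi_j\mid c]=cT$. The pairs $(Y_j,Z_j)$ are i.i.d. given $c$, hence

$$\Big\|\sum_j\xi_j-ncT\Big\|^2\le nT.\tag{2}$$

## Appendix B. Decomposition of the Bound

The following lemma, like (2), holds for every cohort of Section 4.4.

**Lemma 1.** *Every fit satisfies*

$$\Gamma\le n\big[I(Z_1;c)-\mathcal K\big]-\sum_j\mathcal M_j-\mathcal I(\omega),\tag{3}$$

$$\Gamma\le\sum_j\mathbb E\log(1+m\xi_j)-n\mathcal K-\mathcal I(\omega).\tag{4}$$

*Proof.* The reconstruction terms of $\mathcal L$ are bounded above and $\mathcal L>-\infty$. Hence they and the divergence term are finite, and so is $I(Y_1;Z_1)$. Each reconstruction term equals $-h(Y_1)+I(Y_1;Z_1)-\mathcal K$.

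Given $Y$, the pair $(Z,W)$ is independent of $c$. The divergence term therefore equals

$$I(Y;Z,W\mid c)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z,W\mid c)\,\|\,p(Z,W)\big).$$

The first summand is at least $I(Y;Z\mid c)=n[I(Y_1;Z_1)-I(Z_1;c)]$. The second is at least $I(W;c)+\sum_j\mathcal M_j$, by the chain rule and because the divergence from a product measure dominates the sum of the marginal divergences. Convexity gives $I(W;c)=\mathbb E\,\mathcal I(m^2)\ge\mathcal I(\omega)$. This proves (3).

For (4), note that $\mathcal M_j\ge I(Z_j;c\mid W)$. The two class laws are equivalent, so $|m|,|\xi_j|<1$ almost surely. Then

$$\frac{(1+cm)(1+c\xi_j)}{2(1+m\xi_j)}$$

is a probability distribution in $c$ that depends only on $(W,Z_j)$. Gibbs' inequality gives

$$H(c\mid W,Z_j)\le H(c\mid W)-I(Z_j;c)+\mathbb E\log(1+m\xi_j).$$

Thus $I(Z_j;c)-\mathcal M_j\le\mathbb E\log(1+m\xi_j)$, and (4) follows from (3). ∎

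## Appendix C. What One Code Retains

**Lemma 2.** *In either regime, if $\mathcal K\le1/16$ then*

$$|\sigma^2-1|+|\Psi u-u|^2\le C(\tau+\mathcal K),\tag{5}$$

$$\|F-f_u\|^2\le C\mathcal K,\qquad \|F\|^2\le2s^2+2\sqrt{\mathcal K}+C(\tau+\mathcal K).\tag{6}$$

*For every value of $\mathcal K$,*

$$\|\xi-\beta F\|\le Cs^3,\qquad T\le C/n_*+\mathcal K/2.\tag{7}$$

*Proof.* *Noise variances.* With known noise, (5) is trivial. With learned noise, let $\nu_k=\mathbb E\operatorname{Var}(Y_{1k}\mid Z_1)\le1+2s^2/K$. The Gaussian entropy bound gives $h(Y_1\mid Z_1)\le\frac12\sum_k\log(2\pi e\nu_k)$, and $h(Y_1)\ge h(\eta_1)$. Consequently

$$J\ge-\tfrac12\sum_k\log\nu_k\ge\tfrac12\sum_k(1-\nu_k),\qquad \mathcal K\ge\sum_k\ell(\nu_k/\sigma_k^2).$$

The first inequality yields $\sum_k|1-\nu_k|\le2J+4s^2\le3J$. The second, with $\mathcal K\le1/16$, places each $\nu_k/\sigma_k^2$ in $[1/2,2]$, where $\ell(x)\ge(x-1)^2/8$. Hence $\sigma_k^2\le3$ and $\sum_k(\sigma_k^2-\nu_k)^2\le72\mathcal K$. Since $1/K\le\tau$,

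$$\frac1K\sum_k|\sigma_k^2-1|\le3\tau+\sqrt{72\mathcal K/K}\le C(\tau+\mathcal K).$$

This gives (5), because $\sigma^2=K^{-1}\sum_k\sigma_k^2$ and $|\Psi u-u|^2=K^{-1}\sum_k(\sigma_k^2-1)^2$.

*The class direction.* Project both laws in $\mathcal K$ onto $u$. Data processing and the Gaussian entropy bound give

$$\mathcal K\ge\ell\Big(\frac{V-\|F\|^2}{\sigma^2}\Big)+\frac{\|F-f_u\|^2}{2\sigma^2}.$$

As $\sigma^2\le3$, the first part of (6) follows. For $x\le1$ we have $\ell(x)\ge(1-x)^2/4$, so

$$V-\|F\|^2\ge\sigma^2(1-2\sqrt{\mathcal K})\ge1-2\sqrt{\mathcal K}-|\sigma^2-1|.$$

Together with (5), this is the second part.

*The class posterior.* We have $\xi=\mathbb E[\tanh(\beta U)\mid Z_1]$ and $|\tanh x-x|\le|x|^3/3$. This gives the first part of (7), and so $T\le2s^2\|F\|^2+Cs^6$. If $\mathcal K>1/16$, then $\|F\|^2\le V\le32\mathcal K$. In all cases, therefore,

$$T\le Cs^2\big(s^2+\tau+\sqrt{\mathcal K}+\mathcal K\big).$$

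Finally, $Cs^2\sqrt{\mathcal K}\le C^2s^4+\mathcal K/4$, and $Cs^2\le1/4$ when $s_0$ is small. ∎

## Appendix D. Two Linear Constructions

**Lemma 3.** *(i) In either regime, for every $x\in[0,1]$ some linear fit has*

$$\Gamma\ge ns^4(x+x^2/4)-\mathcal I(x)-Cns^6.$$

*(ii) With learned noise, some two-class LCMM-VAE with linear maps has*

$$\Gamma\ge n(\tau s^2/8-s^4-Cs^6)-\log2.$$

*Proof.* Let $d_0=\mathrm{KL}(\mathrm{law}(U)\,\|\,\mathcal N(0,V))$ and $a=s^2/V$. A Gaussian integral shows that the corresponding $\chi^2$ divergence satisfies

$$1+\chi^2=(1-a^2)^{-1/2}e^{-a^2/(1-a^2)}\cosh\frac a{1-a^2}=1+O(a^4).$$

Hence $d_0\le Cs^8$. Moreover, for every $\rho$,

$$h(Y_1)+\mathbb E\log\mathcal N(Y_1;0,I_K+\rho^2uu^\top)=-\ell\Big(\frac V{1+\rho^2}\Big)-d_0.$$

Start from a linear Gaussian VAE with standard normal prior whose encoder is its exact posterior, with mean $e(Y_j)$. Its bound per visit is its expected log-likelihood. Add a sign $W$ with uniform prior and variational mean $\sqrt x\,\mathbb E[c\mid Y]$. This costs at most $\mathcal I(x)$, and $\mathbb E[WY_j]=\sqrt x\,su$. Now move the prior mean to $W\mu$, where $\mu=\mathbb E[We(Y_j)]$. This adds $|\mu|^2/2$ per visit.

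(i) Take $f(z)=\rho uz$, $\Psi=I_K$ and $\rho^2=(2+x)s^2$. Then $e(Y_j)=\rho U_j/(1+\rho^2)$ and $I(Y_1;Z_1)\le\frac12\log(1+\rho^2V)\le1$. The gain per visit, before the cost of $W$, is

$$\frac{x\rho^2s^2}{2(1+\rho^2)^2}-\ell\Big(\frac V{1+\rho^2}\Big)-d_0=s^4\Big(x+\frac{x^2}2-\frac{x^2}4\Big)+O(s^6).$$

(ii) Take $x=1$, latent dimension $L=\lfloor J\rfloor$ and $f(z)=(z/\sqrt2,0)$. Let $\sigma_k^2=1/2$ for $k\le L$ and $\sigma_k^2=1$ otherwise. The starting VAE has marginal $\mathcal N(0,I_K)$ and encoder $\mathcal N(y_{1:L}/\sqrt2,I_L/2)$, so $I(Y_1;Z_1)\le\frac L2\log3\le J$. The gain per visit is $Ls^2/(4K)-\ell(V)-d_0$. Conclude with $L\ge J/2$ and $\ell(V)\le s^4$. ∎

## Appendix E. Proof of Theorem 1

*Part (a).* Lemma 3(i) with $x=0$ shows that an $\epsilon$-competitive fit has $\Gamma\ge-Cns^6-\epsilon$. Combining this with (3), $I(Z_1;c)\le T$ and (7) gives

$$\mathcal I(\omega)+\sum_j\mathcal M_j+\frac{n\mathcal K}2\le C\frac n{n_*}+\epsilon.\tag{8}$$

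As $\mathcal I(\omega)\ge\omega/2$, the bound on the overlap follows.

Let $\hat Z_j\sim p_j(\cdot\mid W)$ be the replicated code. Consider the total variation distance between the laws of $\hat Z_j$ and $Z_j$ given $c$. By convexity and Pinsker's inequality, its sum over the two classes is at most $\sqrt{2\mathcal M_j}$. The distance between the two class laws of $Z_j$ is $\mathbb E|\xi_j|\le\sqrt T$. Decoding cannot increase these distances, so $\delta_j^2\le4\mathcal M_j+2T$. Apply (7) and (8).

*Part (b).* Choose the better of the fits in Lemma 3(i) with $x=1$ and Lemma 3(ii), or the former if the noise is known. For small $s_0$ its gain is at least $n/(16n_*)-\log2$. In the learned regime this follows by averaging the two lower bounds.

For any fit, use (4) and (2), with $\mathbb E[mc]=\omega$, and then (7):

$$\Gamma\le\omega nT+\sqrt{\omega nT}-n\mathcal K\le2\omega nT+\tfrac14-n\mathcal K\le C\omega\frac n{n_*}+\tfrac14.$$

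If $\Gamma\ge n/(16n_*)-\log2-1$ and $n\ge64n_*$, then $\omega\ge1/(32C)$. ∎

## Appendix F. Proof of Theorem 2

### F.1 The Class Evidence in a Code Is Mostly Encoder Noise

A mean-field $W$ sees the data but not the sampled codes. The next lemma shows that the part of $\xi$ visible from the data is negligible on the scale $s^2$, whatever the decoder and the number of markers.

**Lemma 4.** *If $s\to0$, $\tau=o(s^2)$ and $\mathcal K=O(s^4)$, then $\|\mathbb E[\xi\mid Y_1]\|=o(s^2)$.*

*Proof.* *Truncation.* Put $v=\Psi u$. Then $u^\top v=\sigma^2$, and $|v-u|=o(s)$ by (5). Let $b=(\log(1/s))^{2/3}$. For all fixed $a,C>0$ we have $e^{Cb}s^a\to0$ and $e^{-b^2/C}=o(s^a)$.

Let $\bar f$ be $f_u$ clipped to $[-b,b]$. By (6) and Jensen's inequality,

$$\|F-\bar f\|\le\|F-f_u\|+\|(|U|-b)_+\|=O(s^2).$$

By (7), it suffices to show that $\chi(Y_1)=\mathbb E[\bar f\mid Y_1]$ has norm $o(s)$.

Let $A=\{y:|u^\top y|\le b,\ |v^\top y|\le b\}$. Since $|\chi|\le b$, Gaussian tails give $\|\chi1_{A^c}\|=o(s)$. We bound $g=\chi_+1_A$. The negative part is treated identically after replacing $u$ by $-u$. Note that $\|g\|^2=\mathbb E[\bar fg(Y_1)]$.

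*Change of measure.* Let $\tilde{\mathbb E}$ denote expectation when $Z_1$ keeps its law and $Y_1\mid Z_1\sim\mathcal N(f(Z_1),\Psi)$. The two joint densities $r,\tilde r$ satisfy $\int(\sqrt{\tilde r}-\sqrt r)^2\le\mathcal K$. Write

$$\tilde r-r=2\sqrt r\,(\sqrt{\tilde r}-\sqrt r)+(\sqrt{\tilde r}-\sqrt r)^2.$$

By Cauchy–Schwarz, every bounded $\varphi$ then satisfies

$$|\tilde{\mathbb E}\varphi-\mathbb E\varphi|\le2\sqrt{\mathcal K}\,\|\varphi\|+\mathcal K\sup|\varphi|.\tag{9}$$

*Removing the decoder.* Define $g^\sharp(y)=g(y-v)e^{u^\top y-\sigma^2/2}$. The identity

$$\mathcal N(y;f,\Psi)\,e^{u^\top y-\sigma^2/2}=e^{u^\top f}\,\mathcal N(y;f+v,\Psi)$$

gives $\tilde{\mathbb E}g^\sharp=\tilde{\mathbb E}[e^{f_u}g]$. For $b\ge1$ we have $\bar f\le e^{f_u}-1$. As $g\ge0$,

$$\tilde{\mathbb E}[\bar fg]\le\tilde{\mathbb E}[g^\sharp-g].\tag{10}$$

The integrand on the right is a function of $Y_1$ alone.

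*Evaluation under the data.* The density of $Y_1$ is proportional to $\exp(-|y|^2/2+\vartheta(u^\top y))$, where

$$\vartheta(x)=\frac{s^2x^2}{2(1+s^2)}+\log\cosh(\beta x),\qquad|\vartheta'(x)|\le2s^2|x|.$$

Substituting $y\mapsto y+v$ gives $\mathbb Eg^\sharp=\mathbb E[ge^\Lambda]$ and $\|g^\sharp\|^2=\mathbb E[g^2e^{\Lambda+U+\sigma^2/2}]$, with

$$\Lambda=(u-v)^\top(Y_1+v/2)+\vartheta(U+\sigma^2)-\vartheta(U).$$

Every unit projection of $Y_1$ is sub-Gaussian with an absolute constant. Hence $\Lambda$ has sub-Gaussian norm $o(s)$, so $\|e^\Lambda-1\|=o(s)$ and $\mathbb E[g^\sharp-g]\le o(s)\|g\|$. On $A$ we have $|\Lambda|\le Cb$, so $\|g^\sharp\|\le e^{Cb}\|g\|$. Also $\sup g^\sharp\le be^{b+\sigma^2/2}$.

Apply (9) to both sides of (10). This yields

$$\|g\|^2\le\big(o(s)+e^{Cb}\sqrt{\mathcal K}\big)\|g\|+e^{Cb}\mathcal K=o(s)\|g\|+o(s^2),$$

and therefore $\|g\|=o(s)$. ∎

### F.2 The Limit of the Bound

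*Scales.* Here $n/n_*\to\lambda$, so (8) gives $\mathcal K=\kappa^2s^4$ with $\kappa\ge0$ bounded. By (6) and (7),

$$T\le(2+2\kappa+o(1))s^4.\tag{11}$$

In (4), use $\log(1+y)\le y-y^2/2+|y|^3/3$ with $y=m\xi_j$. We treat the three sums in turn.

*Cubic term.* We have $\mathbb E\xi^6\le\beta^6\mathbb EU^6\le Cs^6$ and $|\xi|^3\le s^{1/2}\xi^2+s^{-3/2}\xi^6$. Thus $n\mathbb E|\xi|^3=O(s^{1/2})$.

*Quadratic term.* Since $\mathbb E[\xi^2\mid c]=T+c\,\mathbb E\xi^3$ and $\xi^4\le|\xi|^3$, conditional independence gives

$$\Big\|\sum_j\xi_j^2-nT\Big\|\le n\mathbb E|\xi|^3+\sqrt{n\mathbb E\xi^4}\to0.$$

Hence $\sum_j\mathbb E[m^2\xi_j^2]=\omega nT+o(1)$.

*Linear term.* Put $\psi_j=\mathbb E[\xi_j\mid Y_j]$. In a mean-field fit, $W$ and $Z_j$ are independent given $Y$, so $\mathbb E[m\xi_j]=\mathbb E[m\psi_j]$. Given $c$, the $\psi_j$ are independent with mean $cT$. By Lemma 4,

$$\Big\|\sum_j\psi_j-ncT\Big\|^2\le n\|\psi_1\|^2\to0.$$

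Hence $\sum_j\mathbb E[m\xi_j]=\omega nT+o(1)$.

*Conclusion.* Substituting these estimates and (11) into (4),

$$\Gamma\le\tfrac12\omega nT-n\mathcal K-\mathcal I(\omega)+o(1)\le\lambda(\omega+\omega\kappa-\kappa^2)-\mathcal I(\omega)+o(1)\le\mathcal E_\lambda(\omega)+o(1).$$

Competitiveness and Lemma 3(i) give $\Gamma\ge\max\mathcal E_\lambda-o(1)$. By continuity, $\Gamma\to\max\mathcal E_\lambda$ and every limit point of $\omega$ is a maximiser.

If $\lambda<\lambda_*$, then $\mathcal E_\lambda<0=\mathcal E_\lambda(0)$ on $(0,1]$. If $\lambda>\lambda_*$, write

$$\mathcal E_\lambda(x)=\mathcal E_{\lambda_*}(x)+(\lambda-\lambda_*)(x+x^2/4).$$

The first term is maximal at $\omega_*$ and the second is strictly increasing. Every maximiser is therefore at least $\omega_*$. ∎

## Appendix G. Proof of Proposition 3

Here $W\in\{1,\dots,G\}$ has positive prevalences $\pi$, and $p_j(\cdot\mid w)=\mathcal N(\mu_{wj},1)$. Let

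$$\mathcal D=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid Y)\,\|\,\pi\big)\ge I(W;Y).$$

Write the encoder mean as $e=\beta U+a+d(Y_1)$, with $a$ constant and $\mathbb Ed=0$. It is square-integrable because $\mathcal L>-\infty$. The encoder variance enters the bound through a separate term, which is maximal at $1/(1+s^2)$.

Let $\mathcal L_0$ be the bound with that variance and with $a$, $d$, $\mu$ and $\mathcal D$ all zero. Completing the square in $-(U-se)^2/2-e^2/2$ gives

$$\mathcal L-\mathcal L_0\le-\frac n2(1+s^2)\big(a^2+\|d\|^2\big)+\sum_j\mathbb E\Big[e(Y_j)\mu_{Wj}-\frac{\mu_{Wj}^2}2\Big]-\mathcal D.\tag{12}$$

The sum is at most $\frac12\sum_j\|\mathbb E[e(Y_j)\mid W]\|^2\le\frac12[na^2+(sP+Q)^2]$, where $P,Q\ge0$ are given by

$$P^2=\sum_j\|\mathbb E[U_j\mid W]\|^2,\qquad Q^2=\sum_j\|\mathbb E[d(Y_j)\mid W]\|^2.$$

*Bound on $Q$.* The off-diagonal covariances of the $d(Y_j)$ equal

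$$(\mathbb E[cd])^2=(\mathbb E[\tanh(\beta U)\,d])^2\le\beta^2V\|d\|^2\le s^2\|d\|^2.$$

Their covariance matrix thus has operator norm at most $(1+ns^2)\|d\|^2$. This number bounds $\sum_j(\mathbb E[\varphi\,d(Y_j)])^2$ for every $\varphi$ of unit norm. Summing over an orthonormal basis of the functions of $W$ gives $Q^2\le n\zeta\|d\|^2$, where $\zeta=G(s^2+1/n)<1$.

*Bound on $P$.* Given $c$, the vector $(U_j-sc)_j$ has law $\mathcal N(0,(1+s^2)I_n)$. Any law with mean $\theta$ has divergence at least $|\theta|^2/(2(1+s^2))$ from it. Apply this given $(W,c)$ and use Jensen's inequality to obtain

$$P\le s\sqrt{n\omega}+\sqrt{2(1+s^2)I(W;Y\mid c)}.$$

Now $\omega\le2I(W;c)$ and $I(W;c)+I(W;Y\mid c)=I(W;Y)$. Cauchy–Schwarz gives $P^2\le2(1+s^2+ns^2)\mathcal D$.

*Conclusion.* Since $(sP+Q)^2\le s^2P^2/(1-\zeta)+Q^2/\zeta$,

$$\mathcal L-\mathcal L_0\le-\frac{ns^2}2\big(a^2+\|d\|^2\big)-\Big(1-\frac{s^2+s^4+ns^4}{1-\zeta}\Big)\mathcal D.$$

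The hypothesis makes the last bracket positive. A maximiser therefore has $a=0$, $d=0$ and $\mathcal D=0$, so its responsibilities equal $\pi$. Then $W$ is independent of $Y$, and (12) becomes $\mathcal L-\mathcal L_0\le-\frac12\sum_j\mathbb E\mu_{Wj}^2$. This forces $\mu=0$. ∎

## Appendix H. Proof of Proposition 4

Any encoder and decoder can be completed into a mean-field fit as follows. Let $q(w\mid Y)$ be the true posterior of $c$, let $p(w)$ be uniform, and let $p_j(\cdot\mid w)=\mathrm{law}(Z_j\mid c=w)$. Then $(W,Y,Z)$ has the law of $(c,Y,Z)$, and the gain is

$$n[I(Z_1;c)-\mathcal K]-I(Y;c)\ge n[I(Z_1;c)-\mathcal K]-\log2.\tag{13}$$

Consider a fit within $1$ of the supremum. Comparing (3) with (13) for its own encoder and decoder gives $\sum_j\mathcal M_j\le1+\log2$.

For a second comparison, let the encoder draw $Z_j=(c',X')$ from the true posterior of $(c,X_j)$ given $Y_j$, and let $f(Z_j)=X'$. This pair has $\mathcal K=0$ and $\mathbb E[cc']=\iota$, so $I(Z_1;c)\ge\iota^2/2$. By (3) and (13), the fit under consideration satisfies

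$$nT\ge\Gamma\ge n\iota^2/2-1-\log2\ge n\iota^2/4.$$

For that fit, Pinsker's inequality gives

$$\mathbb E[(c-m)\xi_j]=\mathbb E\big[(\mathbb E[c\mid W,Z_j]-m)\xi_j\big]\le\sqrt{2T\,I(Z_j;c\mid W)}\le\sqrt{2T\mathcal M_j}.$$

Since $\mathbb E[(c-m)c]=1-\omega$ and $\|c-m\|\le1$, inequality (2) yields

$$(1-\omega)nT\le\sqrt{nT}+\sum_j\sqrt{2T\mathcal M_j}\le\sqrt{nT}\big(1+\sqrt{2+2\log2}\big)\le3\sqrt{nT}.$$

Hence $1-\omega\le3/\sqrt{nT}\le6/\sqrt{n\iota^2}$. ∎
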